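# Control inputs versus energy requirement: the exact exponent for spectrally regular directed networks with optimal inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang, Wang and Lai found that a network driven by few inputs can require enormous energy, and attributed this to control chains. We determine the exact exponent of the trade-off for large linear networks, which may be directed, non-normal and unstable. We assume that the network matrix $A$ has bounded norm and that the small singular values of $zI-A$ satisfy a regularity condition. The input matrix may be any matrix of norm at most one. With $N$ nodes, $m$ inputs, $L=N/m\to\infty$ and control time $\tau L$, the optimal worst-case energy is $\exp[L\Phi(\tau)+o(L)]$. The exponent $\Phi$ is given by a planar obstacle problem and depends only on the Brown measure of the network. At fixed control time, the logarithm of the energy is $(2+o(1))L\ln L$. The regularity condition holds, for $L$ growing slowly enough, whenever the singular value distributions converge and the Brown measure has a continuous potential. Networks that need a positive fraction of their nodes as drivers are not covered.

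## I. Introduction

The structural [1] and exact [2] controllability theories count the inputs needed to steer a linear network. Chen, Wang, Wang and Lai [3] showed numerically that this count can be of little practical use, because the associated energy is too large. They traced the energy to the longest control chain, and estimated the cost of steering a chain of $l$ nodes in time $T$ as roughly $(l!)^2/T^{2l}$. They proposed redundant inputs to shorten the chains, an idea developed further in Ref. [4]. They left open whether the balance between inputs and energy admits a rigorous theory.

Lower bounds exponential in $N/m$ are known for normal matrices, matrices with well-conditioned eigenvectors, and some special forms [5–7]. Those of Olshevsky [7] use logarithmic capacity. Yan *et al.* [8] observed exponential growth in $N/m$ for stable undirected networks, and Baggio and Zampieri [9] studied energy exponents of large networks. The optimal input matrix is known in special cases, including one input for a symmetric definite matrix [10] and skew-symmetric dynamics with enough inputs [11]. For symmetric matrices with separated eigenvalues, random block Krylov matrices have condition number at most exponential in $N/m$, up to logarithmic factors in the exponent [12]. None of these results gives matching exponents for general directed networks. There the eigenvectors can be arbitrarily ill-conditioned, and the eigenvalues can be uninformative: those of a directed chain are all zero, whatever its weights.

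In this paper we obtain matching exponents for networks of bounded norm that satisfy a spectral regularity condition, at every control time up to order $N/m$. With optimally designed inputs, such a network costs as much, to leading exponential order, as $N/m$ decoupled modes driven by one signal. The modes are distributed according to the Brown measure [13], a version of the spectrum that is stable under low-rank perturbations. Our lower bound covers every choice of driver nodes. Our upper bound allows a signal to act on many nodes.

*Remark.* The idea that the Brown measure governs exponential growth rates goes back to Haagerup and Schultz [14], whose theorem we do not use. Appendix C follows the usual $\bar\partial$ approach to interpolation [15]. The variational step in Appendix E was suggested by Amitsur's generic-vector argument [16]. Beyond textbook linear algebra, probability and complex analysis, the proof of the main theorem uses three published results [17–19], each stated where it is needed.

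## II. Control Formulation and Spectral Potential

*Optimal control energy.* Consider

$$\dot{\mathbf x}=A\mathbf x+B\mathbf u,$$

where $A$ and $B$ are real, of sizes $N\times N$ and $N\times m$. The energy of a control is $\int_0^T\|\mathbf u\|^2dt$. A star denotes the conjugate transpose, and matrix norms are operator norms. Put

$$W_T^\pm(Y)=\int_0^Te^{\pm At}Ye^{\pm A^*t}dt,\qquad E(B,T)=\max_\pm\big\|W_T^\pm(BB^*)^{-1}\big\|,$$

with $E=\infty$ for an uncontrollable system. The two signs give the worst energy for reaching a unit state from the origin and for returning from one. The matrix $W_T^-(BB^*)$ is the $H$-matrix of Ref. [3]. The worst energy for moving between two states of the unit ball lies between $E$ and $4E$. We study

$$\mathcal E(m,T)=\inf\{E(B,T):\ B\in\mathbb R^{N\times m},\ \|B\|\le1\}.$$

*Spectrally regular networks.* Let $\sigma_1(z)\le\dots\le\sigma_N(z)$ be the singular values of $z-A$, and set

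$$p_j(z)=\frac1N\sum_{i>j}\ln\sigma_i(z).$$

This is the normalized log-determinant with the $j$ smallest singular values discarded.

**Definition.** A sequence of pairs $(A,m)$ with $L=N/m\to\infty$ is *spectrally regular* if $\|A\|$ is bounded and there are integers $d=o(m)$ and a continuous $p:\mathbb C\to\mathbb R$ such that

$$p_j\to p\quad\text{locally uniformly, for every sequence } j \text{ with } d\le j=o(N).\tag{1}$$

The limit is then the potential $p(z)=\int\ln|z-w|\,d\nu(w)$ of a probability measure $\nu$, the Brown measure. The following criterion requires no estimate of the smallest singular value. Its convergence hypothesis always holds along a subsequence.

**Proposition 1.** *Let $\|A\|$ be bounded as $N\to\infty$. Suppose that, for each $z$, the empirical distribution of the $\sigma_i(z)$ converges weakly to some $\mu_z$. If $p(z)=\int\ln\sigma\,d\mu_z(\sigma)$ is finite and continuous, then (1) holds for some $d=o(N)$.*

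## III. Resolution of the input–energy trade-off

### A. The energy exponent

Write $z=x+iy$. For $\tau>0$, let $u_\tau$ be the smallest nonnegative function on $\mathbb C$ for which

$$\frac\tau2|x|-p(z)-u_\tau(z)\quad\text{is subharmonic},$$

and define

$$\Phi(\tau)=2\max_z u_\tau(z).$$

This is a partial balayage problem [20]. The spectral mass $\nu$ is swept onto the frequency axis, which can absorb at most the Nyquist density $\tau/2\pi$. The function $u_\tau$ is the resulting change of potential.

**Theorem 1.** *For every spectrally regular sequence and all control times $0<T=O(L)$,*

$$\ln\mathcal E(m,T)=L\,\Phi(T/L)+o\big(L\ln(2+L/T)\big).$$

*In particular, $L^{-1}\ln\mathcal E\to\Phi(\tau)$ if $T/L\to\tau\in(0,\infty)$, and $\ln\mathcal E\sim2L\ln(L/T)$ if $T=o(L)$.*

**Corollary 1.** *Under the hypotheses of Proposition 1, for every $\tau>0$,*

$$\lim_{L\to\infty}\limsup_{N\to\infty}\Big|\frac1L\ln\mathcal E\big(\lfloor N/L\rfloor,\tau L\big)-\Phi(\tau)\Big|=0 .$$

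*If instead $\inf p=-\infty$, then $\liminf_N L^{-1}\ln\mathcal E(\lfloor N/L\rfloor,\tau L)\to\infty$ as $L\to\infty$.*

Among convergent sequences of bounded norm, only those whose potential is bounded below but discontinuous are left undecided.

### B. Equivalent control chain and saturation in time

**Proposition 2.** *The function $\Phi$ is finite, convex and nonincreasing. Moreover:*

*(a) With $w_*=\exp(\min p)$,*

$$\Phi(\tau)=2\ln\frac{4}{e\,\tau\,w_*}+O(\tau)\qquad(\tau\to0).$$

*(b) If $\nu$ is supported in the open left half-plane and $\tau\ge2\sup_y\partial_xp(iy)$, then*

$$\Phi(\tau)=2\max_{x\le0}\int\ln\Big|\frac{z+\bar w}{z-w}\Big|\,d\nu(w).$$

*(c) $\Phi(\tau)=0$ if and only if $\nu$ lies on the imaginary axis and has density at most $\tau/2\pi$ there.*

Part (a) identifies the control chain that sets the cost. Its length is $N/m$, and its link weight $w_*$ is a regularized value of $\min_z|\det(z-A)|^{1/N}$. Part (b) gives the exact rate, for optimal inputs, in an exponential law of the kind observed in Ref. [8]. It also shows that the exponent stops improving at a finite $\tau$. Part (c) says exactly when subexponential energy is possible on this time scale.

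The lower bound in Theorem 1 comes from an entire function that every cheap control produces (Appendix B). The upper bound has three steps. We first control $L$ decoupled modes with one signal (Appendix C). We then choose inputs under which the network reproduces these modes in all but $o(N)$ directions (Appendix D). Finally, $o(m)$ redundant inputs repair the remaining directions (Appendix E).

## IV. Control of model networks

The statements in this section refer to the limit of Corollary 1.

*Unidirectional chain.* A chain with link weight $w>0$ is a rank-one perturbation of a ring. Hence $\nu$ is uniform on $|z|=w$, although every eigenvalue is zero. Here $w_*=w$, which justifies the interpretation of $w_*$ above.

*Dense random networks.* Let $A=X/\sqrt N-\alpha I$, where $X$ has independent standard Gaussian entries. Almost surely Proposition 1 applies, and $\nu$ is uniform on the unit disc centered at $-\alpha$ [21]. On that disc $p(z)=(|z+\alpha|^2-1)/2$, so $w_*=e^{-1/2}$. For $\alpha>1$, the maximum in Proposition 2(b) is at $z=-\sqrt{1+\alpha^2}$, and

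$$\Phi(\tau)=2\operatorname{arsinh}\alpha+2\alpha\big(\sqrt{1+\alpha^2}-\alpha\big)\qquad(\tau\ge2/\alpha).$$

*Sparse directed networks.* Consider unweighted, locally tree-like networks with all in- and out-degrees equal to $k\ge2$. Their Brown measure has density $k^2(k-1)/[\pi(k^2-|z|^2)^2]$ on $|z|\le\sqrt k$ [22]. The potential is continuous and smallest at the origin, which gives

$$w_*^2=\frac{(k-1)^{k-1}}{k^{k-2}} .$$

In these networks $N/L$ driver nodes can be placed within distance $O(\ln L)$ of every node, by choosing about half of them at random and adding the nodes left uncovered. The lower bound still applies. The energy can therefore be far greater than the longest control chain predicts.

## V. Conclusions and Discussions

For spectrally regular networks with freely designed inputs, the trade-off raised in Ref. [3] has an exact exponent. Topology, weights, direction and non-normality enter only through the Brown measure. The chain picture is correct once the length of the chain is taken to be the number of nodes per input.

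The theorem does not cover unbounded $\|A\|$, control times much longer than $N/m$, or networks whose minimum number of drivers is proportional to $N$. The last class includes the sparse Erdős–Rényi networks simulated in Ref. [3]. At fixed control time we obtain only the leading term. When each signal must act on a single node, the lower bound need not be attained: a diagonal network then needs $N$ inputs. It remains open which networks attain it under that restriction.

## Appendix A: The potential and the exponent

Rescaling time changes $\mathcal E$ by a constant factor and preserves $\Phi(T/L)$. We therefore assume $\|A\|\le1/2$ throughout. Write $S=\ln(2+L/T)$ and $x_+=\max(x,0)$. The letters $c,C$ denote positive constants.

*A1: Consequences of regularity.* The function $p_d=N^{-1}\ln\|\wedge^{N-d}(z-A)\|$ is subharmonic, hence so is $p$. For $|z|>1/2$ we have $p=\lim p_0$, which is harmonic and equals $\ln|z|+O(1/|z|)$ at infinity. Thus $p$ is the potential of a probability measure $\nu$ on $|z|\le1/2$, invariant under conjugation. Also $p$ is uniformly continuous, $p(z)\ge\ln(1+|z|)-C$, and $p_0\to p$ uniformly on $|z|\ge2$.

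Comparing $p_j$ with $p_d$ on $|z|\le2$ gives

$$\sup_{z\in\mathbb C}\sum_{d<i\le j}\ln^+\frac1{\sigma_i(z)}=o(N)\qquad\text{for }j=o(N).\tag{A1}$$

For $j=m$, bound this sum by $\epsilon N$, where $L^{-2}\le\epsilon\to0$. Its terms are nonincreasing. After increasing $d$ by $\lceil\sqrt\epsilon\,m\rceil$, we may therefore assume

$$m/L\le d=o(m),\qquad \inf_z\sigma_{d+1}(z)\ge e^{-o(L)}.\tag{A2}$$

*A2: Proof of Proposition 1.* Let $Q_z$ be the quantile function of $\mu_z$. Both $\sigma_i(z)$ and $Q_z(t)$ are 1-Lipschitz in $z$, and $Q_z(t)>0$ for $t>0$ because $p$ is finite. For fixed $\theta>0$, it follows that $p_{\lfloor\theta N\rfloor}$ converges locally uniformly to the continuous function $p^\theta(z)=\int_\theta^1\ln Q_z(t)\,dt$.

As $\theta\downarrow0$, the function $p^\theta+\theta\ln(|z|+\frac12)$ decreases to $p$, locally uniformly by Dini's theorem. Hence $p_d\to p$ locally uniformly if $d/N\to0$ slowly enough. Finally, $p_j+(j/N)\ln(|z|+\frac12)$ is nondecreasing in $j$. Squeezing $j$ between $d$ and $\theta N$ gives (1). ∎

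*A3: Proof of Proposition 2.* With the principal square root, set

$$b(\zeta)=\operatorname{Re}\Big[\sqrt{1+\zeta^2}-\ln\big(1+\sqrt{1+\zeta^2}\big)\Big],\qquad \omega(\zeta)=|\operatorname{Re}\zeta|-\ln|\zeta|-b(\zeta).$$

The function $b$ is continuous, even in $\operatorname{Re}\zeta$, and harmonic off the cuts $\{iy:|y|\ge1\}$. On the cuts its right normal derivative is $\sqrt{y^2-1}/|y|\ge0$, so $b$ is subharmonic.

The function $\omega$ is harmonic in each open half-plane, and vanishes on the cuts and at infinity. For $|y|<1$ we have $\omega(iy)=\operatorname{artanh}r-r\ge0$, where $r=\sqrt{1-y^2}$. Hence $\omega\ge0$. Consequently

$$\ln\frac\tau2-\frac\tau4+\int b\big(\tau(z-w)/2\big)\,d\nu(w)\tag{A3}$$

is a subharmonic minorant of the obstacle $\psi=\tau|x|/2-p$.

Let $v$ be the supremum of all subharmonic minorants of $\psi$. Translating minorants shows that $v$ inherits the modulus of continuity of $\psi$, which is uniform for bounded $\tau$. So $v$ is subharmonic and $u_\tau=\psi-v$.

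Put $M=\max_{|z|\le1}u_\tau$. The function $\max(v,\psi-M)$ equals $v$ on the unit disc and is subharmonic on $|z|>1/2$. It is thus another subharmonic minorant, so $u_\tau\le M$. The maximum defining $\Phi$ is therefore attained in the unit disc. Convexity in $\tau$ follows by averaging minorants, and monotonicity by adding multiples of $|x|$ to them.

(a) For small $\tau$, the function $v(z)-\ln(\tau/2)-b(\tau z/2)$ is bounded above and subharmonic off the rescaled cuts. On the cuts it is at most $\ln|z|-p(z)=O(\tau)$. By the extended maximum principle it is at most $O(\tau)$ everywhere. Together with (A3) and $b(0)=1-\ln2$, this gives $v=\ln(e\tau/4)+O(\tau)$ on the unit disc. Since $p$ attains its minimum there, (a) follows.

(b) Put $g(z)=p(|x|+iy)-p(z)\ge0$. For $x\le0$ this is the stated integral, and for $x\ge0$ it vanishes. The function $\psi-g=\tau|x|/2-p(|x|+iy)$ is harmonic off the imaginary axis, and subharmonic under the condition on $\tau$. Hence $u_\tau\le g$. Conversely, $u_\tau-g$ is bounded and superharmonic in the left half-plane, and nonnegative on the axis. Hence $u_\tau=g$.

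(c) We have $\Phi(\tau)=0$ exactly when $\Delta\psi=\tau\,dy|_{x=0}-2\pi\nu$ is nonnegative. ∎

We shall use two consequences, valid for bounded $\tau$:

$$\Phi(\tau)=O\big(\ln(2+1/\tau)\big),\qquad \Phi(\tau')-\Phi(\tau)\to0\ \text{ if }\ \tau'/\tau\to1.\tag{A4}$$

Since $x$ is harmonic, $v_\tau=\tau x_+-p-u_\tau$ is the largest subharmonic minorant of $\tau x_+-p$. Replacing $A$ by $-A$ replaces $u_\tau(z)$ by $u_\tau(-z)$.

## Appendix B: Lower bound on the control energy

Let $\|B\|\le1$ and $E=E(B,T)<\infty$. Testing $W_T^\pm$ on an eigenvector of $A^*$ gives $TE\ge1$.

*B1: An entire function.* Put $\Omega(t)=B^*e^{A^*t}W_T^+(BB^*)^{-1}$. Then $\int_0^Te^{At}B\Omega\,dt=I$ and $\int_0^T\Omega^*\Omega\,dt\le EI$. Define

$$\hat\Omega(z)=\int_0^Te^{zt}\Omega(t)\,dt,\qquad \Xi(z)=\int_0^T\!\!\int_0^te^{z(t-s)}e^{As}B\Omega(t)\,ds\,dt .$$

These satisfy

$$B\hat\Omega(z)-(z-A)\Xi(z)=I.\tag{B1}$$

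In particular, $D(z)=\det[(z-A)(z-A)^*+BB^*]$ never vanishes.

Fix $|z_0|\le1$. Let the $m$ columns of $\binom{X_0}{U_0}$ be an orthonormal basis of the kernel of $[z_0-A,\,-B]$, and put

$$X(z)=X_0+(z-z_0)\Xi(z)X_0,\qquad U(z)=U_0+(z-z_0)\hat\Omega(z)X_0 .$$

By (B1), $(z-A)X=BU$. Off the spectrum, $h(z)=\det U(z)/\det(z-A)$ therefore satisfies

$$|h|^2=\det(X^*X+U^*U)/D.\tag{B2}$$

The right side is locally bounded, so $h$ is entire. Eigenvalue interlacing and the Cauchy–Schwarz inequality give

$$|h(z_0)|=D(z_0)^{-1/2}\ge2^{-m}e^{-Np_m(z_0)},\qquad \|U(z)\|\le M(z):=2(1+|z|)\sqrt{TE}\,e^{Tx_+}.\tag{B3}$$

On $|z|=2$ we have $|\det(z-A)|\ge1$. The maximum principle thus yields, without any regularity assumption,

$$\ln(TE)\ge-2Lp_m(z_0)-4T-5.\tag{B4}$$

*B2: The sharp bound.* Now assume regularity. By (A4) we may assume $\ln(TE)=O(LS)$, since otherwise there is nothing to prove.

For $|z|\le2$, the matrices $\Xi$, $\hat\Omega$ and $X$ have norm at most $e^{O(LS)}$. By (B1), all singular values of $[z-A,B]$ are at least $e^{-O(LS)}$. Since $dL=o(N)$, we get $D^{1/2}\ge e^{Np_d-o(NS)}$. By (A2), all but $d$ singular values of $X=(z-A)^{-1}BU$ are at most $M(z)e^{o(L)}$. Hence (B2) gives

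$$\ln|h(z)|\le m\ln M(z)-Np(z)+o(NS).$$

For $|z|\ge2$ the same bound follows from $|h|\le M^me^{-Np_0}$. Using $\ln(1+|z|)\le p+C$, we obtain, uniformly on $\mathbb C$,

$$\frac{\ln|h|-\frac m2\ln(TE)}{N-m}-o(S)\le\tau x_+-p,\qquad \tau=\frac T{L-1}.$$

The left side is subharmonic, so it is at most $v_\tau$. Choose $z_0$ to maximize $u_\tau$. Replacing $A$ by $-A$ if necessary, we may assume $\operatorname{Re}z_0\le0$. Evaluating at $z_0$ and using (B3) gives

$$\ln(TE)\ge2(L-1)u_\tau(z_0)-o(LS).$$

By (A4) and $T=O(L)$, this is the lower bound of Theorem 1.

## Appendix C: Control energy of decoupled modes

For a set $Z$ of $n$ points in the unit disc, put $q(z)=\prod_{\zeta\in Z}(z-\zeta)$ and $q_\zeta=q/(z-\zeta)$. Call a sequence of such sets *good* if, uniformly in $z\in\mathbb C$ and $\zeta\in Z$,

$$|q(z)|\le e^{np(z)+o(n)},\qquad |q_\zeta(z)|\le e^{(n-1)p(z)+o(n)},\qquad |q_\zeta(\zeta)|\ge e^{np(\zeta)-o(n)}.\tag{C1}$$

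**Lemma 1.** *Fix $r$. For even $n\to\infty$ there are disjoint good sets $Z_1,\dots,Z_r$ whose union is good. Each consists of $n$ non-real points and is closed under conjugation.*

*Proof.* Convolve $\nu$ with the uniform distribution on the disc of radius $1/n$. For each set, draw $n/2$ independent points from the result and add their conjugates. The following argument applies to each set and to the union.

The empirical measures converge to $\nu$ in probability. For fixed $\delta>0$, the functions $w\mapsto\ln\max(|z-w|,\delta)-\ln(1+|z|)$ form a bounded equicontinuous family on the unit disc. Their empirical averages therefore converge uniformly in $z$. Also $\int\ln\max(|z-w|,\delta)\,d\nu\downarrow p$ uniformly as $\delta\to0$, by Dini's theorem. This gives the first two bounds.

Now condition on one sampled point $\zeta$. Each other sampled point $w$ contributes $\ln|\zeta-w|+\ln|\zeta-\bar w|$ to $\ln|q_\zeta(\zeta)|$. These contributions are independent. Their mean is at least $2p(\zeta)$ by subharmonicity, and their fourth moment is $O(\ln^4n)$. Their sum deviates from its mean by more than $n^{7/8}$ with probability $O(n^{-3/2}\ln^4n)$. Also, $|\zeta-\bar\zeta|<n^{-3}$ has probability $O(n^{-2})$. A union bound gives the third estimate. ∎

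**Lemma 2.** *If $Z$ is good and has $n=L+O(1)$ points, then for both signs and all coefficients $a_\zeta$,*

$$\int_0^T\Big|\sum_{\zeta\in Z}a_\zeta e^{\pm\zeta t}\Big|^2dt\ge e^{-L\Phi(T/L)-o(LS)}\sum_\zeta|a_\zeta|^2 .$$

*Proof.* By reflection it suffices to treat the plus sign. Hörmander's theorem [17, Thm. 4.4.2] states that, for subharmonic $\varphi$ on $\mathbb C$, the equation $\bar\partial\alpha=\beta$ has a solution with

$$\int|\alpha|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\beta|^2e^{-\varphi},$$

provided the right side is finite.

Take $\tau=T/(n+4)$ and $\varphi=2(n+4)v_\tau$. Let $\chi$ be a smooth cutoff that equals one near $\zeta$, is supported within distance $1/n$ of $\zeta$, and varies on that scale. Solve $\bar\partial\alpha=\bar\partial\chi/(z-\zeta)$. Then $F=\chi-(z-\zeta)\alpha$ is entire and $F(\zeta)=1$. The uniform continuity of $v_\tau$ and the mean value inequality on discs of radius $1/n$ give

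$$|F(z)|\le(1+|z|)^3e^{(n+4)[v_\tau(z)-v_\tau(\zeta)]+o(n)}.$$

Put $f_\zeta=q_\zeta F/q_\zeta(\zeta)$. This function equals one at $\zeta$ and vanishes on the rest of $Z$. We have $-\Phi(\tau)/2\le p+v_\tau\le\tau x_+$ and $e^{-5p}\le C(1+|z|)^{-5}$. Hence (C1) gives

$$|f_\zeta(z)|\le M(1+|z|)^{-2}e^{Tx_+},\qquad M=e^{(n+4)\Phi(\tau)/2+o(n)}.$$

By the Paley–Wiener theorem, $f_\zeta(z)=\int_0^T\eta_\zeta(t)e^{zt}dt$ with $\|\eta_\zeta\|_{L^2}\le M$. Integrating the exponential sum against $\eta_\zeta$ recovers $a_\zeta$. So the integral in the lemma is at least $\sum|a_\zeta|^2/(nM^2)$, and (A4) completes the proof. ∎

## Appendix D: Reduction of a directed network to decoupled modes

**Lemma 3.** *There is a real matrix $B$ with at most $(1+o(1))m$ columns and $\|B\|\le1$ such that each of $W_T^\pm(BB^*)$ has only $o(N)$ eigenvalues below $e^{-L\Phi(T/L)-o(LS)}$.*

For the proof, fix $r$ and take the sets of Lemma 1 with $n=2\lceil L/2\rceil$. Let $Z$ be their union, with polynomials $q$ and $q_\zeta$. Put $n'=rn$ and $k=\lceil N/n'\rceil+1$.

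*D1: Approximate resolvents.* For $\zeta\in Z$, choose a real $N\times2d$ isometry $U_\zeta=U_{\bar\zeta}$ whose complex span contains the left singular vectors of $A-\zeta$ belonging to the $d$ smallest singular values. Let $G_0$ be a real standard Gaussian $N\times4d$ matrix.

For $a,b\ge2$, a standard Gaussian $a\times(a+b)$ matrix has pseudoinverse of expected norm at most $e\sqrt{a+b}/b$ [18, Prop. 10.2]. Also $\mathbb E\|G_0\|\le2\sqrt N$. By Markov's inequality we can fix $G_0$ with $\|G_0\|\le4\sqrt N$ such that every $U_\zeta^*G_0$ is surjective and $\|(U_\zeta^*G_0)^+\|\le4en'/\sqrt d$.

Set $C_\zeta=(U_\zeta^*G_0)^+U_\zeta^*$. Then $U_\zeta^*(I-G_0C_\zeta)=0$, and $\|G_0C_\zeta\|=O(L^2)$ by (A2). Hence $R_\zeta=(A-\zeta)^+(I-G_0C_\zeta)$ satisfies

$$(A-\zeta)R_\zeta=I-G_0C_\zeta,\qquad \|R_\zeta\|\le e^{o(L)},\qquad R_{\bar\zeta}=\overline{R_\zeta}.\tag{D1}$$

*D2: A determinant inequality.* For $a\in\mathbb C^Z$, write $R(a)=\sum a_\zeta R_\zeta$, and put $\rho=3n'd=o(N)$. We claim that, uniformly in $a$,

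$$\ln\det\big(I+R(a)R(a)^*\big)\ge\frac N{n'}\sum_\zeta\ln|a_\zeta|^2-\rho\ln^+\|a\|^2-o(NL).\tag{D2}$$

For $w\in\mathbb C$, obtain $A_w$ from $A-w$ by raising its $d$ smallest singular values to $\sigma_{d+1}(w)$. By Appendix A1, $\ln|\det A_w|=Np(w)+o(N)$ uniformly on $\mathbb C$.

We may assume that no $a_\zeta$ vanishes. Factor $f=\sum a_\zeta q_\zeta=\gamma\prod_i(z-w_i)$, and put $F=\gamma\prod_iA_{w_i}$. By (D1), the matrix $q(A)R(a)-F$ has rank at most $\rho$. Interlacing and the submultiplicativity of exterior powers give

$$\frac{|\det F|}{\|F\|^\rho}\le\big\|\wedge^{N-\rho}\big(q(A)R(a)\big)\big\|\le\exp\Big(N\sum_\zeta p_\rho(\zeta)\Big)\det\big(I+R(a)R(a)^*\big)^{1/2}.$$

Jensen's formula gives $|\gamma|\prod_i\max(1,|w_i|)\le\max_{|z|=1}|f|$, so $\|F\|\le C^{n'}\|a\|$. Next, the first and third bounds in (C1), with $f(\zeta)=a_\zeta q_\zeta(\zeta)$, give

$$\begin{aligned}\frac1N\ln|\det F|&\ge\ln|\gamma|+\sum_ip(w_i)-o(L)\\&\ge\frac1{n'}\sum_\zeta\ln|f(\zeta)|-o(L)\\&\ge\frac1{n'}\sum_\zeta\ln|a_\zeta|+\sum_\zeta p(\zeta)-o(L).\end{aligned}$$

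By (1), $\sum_\zeta[p_\rho(\zeta)-p(\zeta)]=o(L)$. This proves (D2).

*D3: A well-conditioned family of modes.* For an $N\times k$ matrix $G$, let $K=[R_\zeta G]_{\zeta\in Z}$, of size $N\times n'k$. First take $G$ complex Gaussian with entry variance $1/N$. Let $g$ be an independent standard complex Gaussian $n'\times k$ matrix, with rows $g_\zeta$ and columns $g^i$.

Integrating $\exp(-e^{2L}\|\sum_iR(g^i)Ge_i\|^2)$ over $g$ and $G$ in the two possible orders gives

$$\mathbb E_G\det\big(I+e^{2L}KK^*\big)^{-1}=\mathbb E_g\det\Big(I+\frac{e^{2L}}N\sum_iR(g^i)R(g^i)^*\Big)^{-1}.\tag{D3}$$

For each $g$ there is a unit vector $\xi$ with $|g_\zeta\xi|\ge\|g_\zeta\|/n'$ for all $\zeta$. Indeed, a random unit vector in the span of the $g_\zeta^*$ violates each condition with probability less than $1/n'$.

Since $\sum_iR(g^i)R(g^i)^*\ge R(g\xi)R(g\xi)^*$, we can apply (D2) with $a=e^Lg\xi/\sqrt N$. Here

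$$|a_\zeta|^2\ge\frac{e^{2L}\|g_\zeta\|^2}{k\,n'^3},\qquad \ln^+\|a\|^2\le2L+\frac1N\sum_\zeta\|g_\zeta\|^2 .$$

Thus (D3) is at most

$$e^{-2NL+o(NL)}\prod_\zeta\mathbb E\Big[\big(\|g_\zeta\|^2/k\big)^{-s}e^{\|g_\zeta\|^2/2}\Big],\qquad s=N/n'\in(k-2,k-1].$$

Each factor equals $k^s2^{k-s}\Gamma(k-s)/\Gamma(k)\le4e^k$, so the product is at most $e^{O(N)}$. Also $\mathbb E\|G\|=O(1)$. Markov's inequality and a rescaling give a matrix $G$ with $\|G\|\le1$ and

$$\det\big(e^{-2L}I+KK^*\big)\ge e^{-o(NL)}.\tag{D4}$$

We may take $G$ real. By the Cauchy–Binet formula, the determinant is a sum of terms $|P(G)|^2$, where each $P$ is a homogeneous polynomial of degree at most $N$. The average of $|P(\operatorname{Re}e^{i\theta}G)|^2$ over $\theta$ is at least $4^{-N}|P(G)|^2$, as its top Fourier coefficient shows. So (D4) holds for some $\operatorname{Re}e^{i\theta}G$.

By (D1), $\|K\|\le e^{o(L)}$. Therefore (D4) forces $N-o(N)$ singular values of $K$ to be at least $e^{-o(L)}$.

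*D4: The input matrix.* Define $B=[B_1,\dots,B_r]$ with $B_i=\sum_{\zeta\in Z_i}R_\zeta G$. This matrix is real, has $rk\le m+2r$ columns, and has norm at most $e^{o(L)}$.

Let $J=\lceil C_1L\rceil$, and let $\mathcal V$ be spanned by the columns of $A^j[G,G_0]$ for $j<J$. Then $\dim\mathcal V\le(C_1/r+o(1))N$. For a unit vector $y\perp\mathcal V$, (D1) gives

$$y^*A^jR_\zeta G=\zeta^jy^*R_\zeta G\qquad(j\le J).$$

Hence, for $|t|\le T$ and $C_1$ large,

$$\Big\|y^*e^{At}B_i-\sum_{\zeta\in Z_i}e^{\zeta t}y^*R_\zeta G\Big\|\le e^{o(L)}(eT/J)^J\le e^{-C_1LS+o(L)}.$$

Applying Lemma 2 to each coordinate gives

$$y^*W_T^\pm(BB^*)y\ge e^{-L\Phi(T/L)-o(LS)}\|K^*y\|^2-e^{-2C_1LS+o(L)}.$$

Restrict $y$ further to the span of the $N-o(N)$ left singular vectors found in D3. By (A4), the last term is then negligible for a constant $C_1$ independent of $r$. After normalizing $B$, the required bound holds on a subspace of codimension $(C_1/r+o(1))N$. Letting $r\to\infty$ slowly enough proves Lemma 3. ∎

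## Appendix E: Redundant inputs and completion of the proof

Lemma 3 may leave many more than $m$ expensive directions, so we cannot drive each of them directly.

**Lemma 4.** *Let $\Pi$ be a real orthogonal projection of corank $o(N)$. There are an integer $1\le\ell=o(L)$ and a real matrix $B'$ with $o(m)$ columns and $\|B'\|^2\le2$ such that*

$$\sum_{i<\ell}A^i(\Pi+B'B'^*)A^{*i}\ge e^{-\ell}I .$$

*E1: Proof of Lemma 4.* Let $j=m+\operatorname{corank}\Pi$. Choose $\epsilon\to0$ with $\epsilon\ge\max(d/m,\,j/N)$ such that the sum in (A1) is at most $\epsilon N$. Note that $\epsilon\ge1/L$. Put $k=\lceil\epsilon^{1/2}m\rceil$ and $\ell=\lceil\epsilon^{1/4}L\rceil$. Then $d\ell/k$, $\epsilon N/k$ and $\ln(N/k)$ are all $o(\ell)$.

Write $\mathcal D(Y)=\sum_{i\ge0}A^iYA^{*i}$, and set $Y=\Pi+e^{-\ell}(I-\Pi)$. Among complex $N\times k$ isometries $V=[v_1,\dots,v_k]$, choose one that maximizes the determinant of

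$$P=\mathcal D(Y+VV^*).$$

For a vector $y$, define $K_yf=f(A)y$ on the Hardy space $H^2$ of the unit disc, so that $K_yK_y^*=\mathcal D(yy^*)$. Put $\Gamma_a=I-K_{v_a}^*P^{-1}K_{v_a}$ and $\Gamma=k^{-1}\sum_a\Gamma_a$. Then $0\le\Gamma\le I$.

Take a unit vector $y$ orthogonal to the columns of $V$, and replace $v_a$ by $(v_a+\theta y)/\sqrt{1+|\theta|^2}$. Expand $\ln\det P$ to second order and average over the argument of $\theta$. Maximality gives

$$\operatorname{tr}\big(P^{-1}K_y\Gamma_aK_y^*\big)\le\operatorname{tr}\big(P^{-1}K_{v_a}K_{v_a}^*\big).$$

The right sides sum to at most $N$, so $\operatorname{tr}(P^{-1}K_y\Gamma K_y^*)\le N/k$. For $y=v_1,\dots,v_k$, these traces sum to at most $N$, because $\Gamma\le I$. Let $g_i=\Gamma^{1/2}z^i\in H^2$ for $i\ge0$. Summing over an orthonormal basis of vectors $y$ gives

$$\operatorname{tr}\Big(P^{-1}\sum_ig_i(A)g_i(A)^*\Big)\le N^2/k.\tag{E1}$$

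We next bound $\sum|g_i|^2$ from below. Let $|z|\le3/4$ and $\kappa=1-|z|^2$. The equation $P-APA^*=Y+VV^*$ gives

$$Q:=(I-\bar zA)P(I-\bar zA)^*=(A-z)P(A-z)^*+\kappa(Y+VV^*).$$

Evaluating $\Gamma$ on the reproducing kernel at $z$ gives

$$\kappa\sum_i|g_i(z)|^2=\frac1k\operatorname{tr}\big(I-\kappa V^*Q^{-1}V\big)\ge\det\big(I-\kappa V^*Q^{-1}V\big)^{1/k}.$$

The last determinant equals

$$\frac{\det[(A-z)P(A-z)^*+\kappa Y]}{|\det(I-\bar zA)|^2\det P}.$$

This expression is nonincreasing in $P$. For $z$ outside the spectrum it is a constant multiple of $\det[I+\kappa P^{-1}(A-z)^{-1}Y(A-z)^{-*}]$, and the remaining $z$ follow by continuity.

Replace $P$ by the larger matrix $P'=\mathcal D(I+VV^*)$, which satisfies $I\le P'\le3I$. The expression becomes $\det M_1/\det M_2$, where

$$M_1=(A-z)P'(A-z)^*+\kappa Y,\qquad M_2=(A-z)P'(A-z)^*+\kappa(I+VV^*).$$

Here $M_1\le M_2\le CI$, and $M_2-M_1$ has rank at most $j$. All but the $j$ smallest eigenvalues of $M_2^{-1}M_1$ therefore equal one. The $i$th smallest is at least $c\max(\sigma_i(z)^2,e^{-\ell})$. So the ratio is at least $e^{-d\ell-C\epsilon N}$, and

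$$e^{-o(\ell)}\le\sum_i|g_i(z)|^2\le3\qquad(|z|\le3/4).$$

We now use the corona theorem for countably many functions [19]. If holomorphic functions on a disc satisfy $\delta^2\le\sum|g_i|^2\le1$, then there are holomorphic $h_i$ with $\sum g_ih_i=1$ and $\sum|h_i|^2\le C\delta^{-8}$, where $C$ is absolute.

By Cauchy's formula, the block column $(h_i(A))_i$ has norm at most $e^{o(\ell)}$. Since $\sum g_i(A)h_i(A)=I$, we get $\sum g_i(A)g_i(A)^*\ge e^{-o(\ell)}I$. Then (E1) gives $\operatorname{tr}P^{-1}\le ke^{o(\ell)}$.

Consequently, fewer than $k$ eigenvalues of $P$ lie below $e^{-\ell/2}$. Let $V'$ have the corresponding orthonormal eigenvectors as columns, so that $P+V'V'^*\ge e^{-\ell/2}I$. Removing the term $e^{-\ell}(I-\Pi)$ from $Y$ and truncating $\mathcal D$ at $i<\ell$ changes $P$ by $O(e^{-\ell})$. Taking real parts proves the lemma with

$$B'=[\operatorname{Re}V,\ \operatorname{Im}V,\ \operatorname{Re}V',\ \operatorname{Im}V'].\qquad∎$$

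*E2: Upper bound of Theorem 1.* Take $B$ from Lemma 3, and let $\beta=e^{-L\Phi(T/L)-o(LS)}$ be its threshold. For each sign, take the span of the eigenvectors with eigenvalue at least $\beta$, and let $\Pi$ project onto the intersection of the two spans. Then $\Pi$ has corank $o(N)$ and $W_T^\pm(BB^*)\ge\beta\Pi$.

Take $B'$ and $\ell$ from Lemma 4. Set $\gamma=\min(\gamma_0,T/L)$, where $\gamma_0$ is a small absolute constant, and $T'=\gamma\ell=o(T)$.

For a unit vector $y$, consider $s\mapsto[\Pi,B']^*e^{\pm A^*T's}y$ on $[0,1]$. Since $T'^i/i!\ge\gamma^\ell$ for $i<\ell$, Lemma 4 shows that its first $\ell$ Taylor coefficients have joint norm at least $(\gamma/e)^\ell$. The Hilbert matrix of order $2\ell$ has least eigenvalue at least $C^{-\ell}$. So the Taylor polynomial of degree less than $2\ell$ has $L^2$ norm at least $(c\gamma)^\ell$. The remainder is at most $4(2\gamma)^{2\ell}$. For small $\gamma_0$ it follows that

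$$W_{T'}^\pm(\Pi+B'B'^*)\ge T'(c\gamma)^{2\ell}I\ge e^{-o(LS)}I .$$

On the other hand,

$$W_{T'}^\pm(\Pi)\le\beta^{-1}W_{T'}^\pm\big(W_T^\pm(BB^*)\big)\le\beta^{-1}T'\,W_{T+T'}^\pm(BB^*).$$

Combining the two inequalities gives

$$\ln E\big([B,B']/\sqrt3,\ T+T'\big)\le L\Phi(T/L)+o(LS).$$

This uses at most $(1+o(1))m$ inputs and time $(1+o(1))T$. For fixed $\delta>0$, apply it with $\lfloor(1-\delta)m\rfloor$ and $(1-\delta)T$ in place of $m$ and $T$, which preserves regularity. Since $\mathcal E$ is nonincreasing in both arguments, letting $\delta\to0$ and using (A4) gives the upper bound. The two special cases of Theorem 1 follow from Proposition 2. ∎

*E3: Proof of Corollary 1.* If the first assertion failed, it would fail along a sequence with $L\to\infty$ and $N$ so large that the $d$ of Proposition 1 is at most $N/L^2$. That sequence is spectrally regular, which contradicts Theorem 1.

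For the second assertion, Fatou's lemma gives $\limsup_Np_{\lfloor N/L\rfloor}(z_0)\le\int_{1/L}^1\ln Q_{z_0}(t)\,dt$, and this tends to $p(z_0)$ as $L\to\infty$. If $\inf p=-\infty$, then $p$ takes arbitrarily negative values in the unit disc, and (B4) completes the proof. ∎

## References

1. Y.-Y. Liu, J.-J. Slotine and A.-L. Barabási, Controllability of complex networks, *Nature* **473**, 167 (2011).
2. Z. Yuan, C. Zhao, Z. Di, W.-X. Wang and Y.-C. Lai, Exact controllability of complex networks, *Nat. Commun.* **4**, 2447 (2013).
3. Y.-Z. Chen, L. Wang, W. Wang and Y.-C. Lai, The paradox of controlling complex networks: control inputs versus energy requirement, arXiv:1509.03196. See also *R. Soc. Open Sci.* **3**, 160064 (2016).
4. S. Alizadeh, M. Pósfai and A. Ghasemi, Controllability of complex networks: input node placement restricting the longest control chain, arXiv:2212.04718.
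5. A. P. Mullhaupt and K. S. Riedel, Exponential condition number of solutions of the discrete Lyapunov equation, arXiv:1803.04046.
6. F. Pasqualetti, S. Zampieri and F. Bullo, Controllability metrics, limitations and algorithms for complex networks, *IEEE Trans. Control Netw. Syst.* **1**, 40 (2014).
7. A. Olshevsky, Eigenvalue clustering, control energy, and logarithmic capacity, arXiv:1511.00205.
8. G. Yan, G. Tsekenis, B. Barzel, J.-J. Slotine, Y.-Y. Liu and A.-L. Barabási, Spectrum of controlling and observing complex networks, *Nat. Phys.* **11**, 779 (2015).
9. G. Baggio and S. Zampieri, Controllability of large-scale networks: the control energy exponents, *IEEE Trans. Control Netw. Syst.* **11** (2024).
10. X. Chen and M.-A. Belabbas, Optimal actuator design for minimizing the worst-case control energy, arXiv:1610.08885.
11. E. Trélat and E. Zuazua, Optimal actuator design across ranks and control horizons, arXiv:2609.37081.
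12. T. Chen, E. N. Epperly, R. A. Meyer, C. Musco and A. Rao, Does block size matter in randomized block Krylov low-rank approximation?, arXiv:2508.06486.
13. L. G. Brown, Lidskii's theorem in the type II case, in *Geometric Methods in Operator Algebras* (Longman, 1986).
14. U. Haagerup and H. Schultz, Invariant subspaces for operators in a general II₁-factor, *Publ. Math. IHÉS* **109**, 19 (2009).
15. B. Berndtsson and J. Ortega Cerdà, On interpolation and sampling in Hilbert spaces of analytic functions, *J. Reine Angew. Math.* **464**, 109 (1995).
16. S. A. Amitsur, Generalized polynomial identities and pivotal monomials, *Trans. Amer. Math. Soc.* **114**, 210 (1965).
17. L. Hörmander, *An Introduction to Complex Analysis in Several Variables*, 3rd ed. (North-Holland, 1990).
18. N. Halko, P.-G. Martinsson and J. A. Tropp, Finding structure with randomness, *SIAM Rev.* **53**, 217 (2011).
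19. M. Rosenblum, A corona theorem for countably many functions, *Integral Equations Operator Theory* **3**, 125 (1980).
20. B. Gustafsson and M. Sakai, Properties of some balayage operators, with applications to quadrature domains and moving boundary problems, *Nonlinear Anal.* **22**, 1221 (1994).
21. C. Bordenave and D. Chafaï, Around the circular law, *Probab. Surv.* **9**, 1 (2012).
22. U. Haagerup and F. Larsen, Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras, *J. Funct. Anal.* **176**, 331 (2000).
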